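# Excess Contacts and Spectral Gaps in Low-Pressure Minima of the Perceptron: a Logarithmic Bound, Sharp at Large Negative Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near jamming, the absolute minima of the soft perceptron are predicted to be marginally stable, with an excess of contacts $\delta\sim\sqrt p$ at pressure $p$. We ask how much of this holds for all local minima of positive energy. For every margin $\sigma<0$, we prove that all low-pressure minima obey $\delta\log(1/p)\le\max(\Sigma_J,0)+o(1)$, with an explicit constant $\Sigma_J$. We then take $|\sigma|$ large and a wide range of densities below the satisfiability threshold. There the bound is attained, up to an error in the constant that vanishes as $\sigma\to-\infty$. The extremal minima have no vibrational mode below a frequency of order $1/\log(1/p)$. In the same regime, any prescribed strictly stable Marchenko–Pastur spectrum with positive prestress occurs once $|\sigma|$ is large enough.

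---

**Significance.** Mechanical stability gives a lower bound on the number of contacts in a compressed amorphous solid, and the scaling theory of jamming assumes that this bound is saturated. In a standard model of jamming we prove a bound in the opposite direction. It is only logarithmic in the pressure, and at large negative margin it cannot be improved. Isostaticity in the zero-pressure limit is thus common to all minima of the model, whereas the square-root law and the gapless spectrum depend on which minima are selected.

---

## Introduction –

In simulations of soft spheres near jamming, the excess of contacts over the isostatic value grows as the square root of the pressure [2]. Stability requires at least this many contacts [3]. Franz, Parisi, Urbani and Zamponi [1] recovered both facts in the soft perceptron. They argued that the Hessian at any minimum has a shifted Marchenko–Pastur spectrum, determined by the number of contacts and the prestress. They computed these two parameters for the absolute minima by the replica method, and found marginal stability and $\delta\sim\sqrt p$. The local minima that they produced numerically behaved in the same way. This leaves open which parameters, and hence which spectra, local minima can have.

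Later work falls into two groups. The equilibrium theory was developed by replicas in [4], and limiting gap and force laws at margin $-1$ are obtained in the recent preprint [5]. These results do not constrain excited minima. The mean number of stationary points has been studied with the Kac–Rice formula, rigorously for smooth losses [6, 7] and by field theory for the present model [8]. A mean count can exclude minima, but it cannot show that they exist in a typical sample. The closest existence results that we know are the second moment computations of Subag [9], for critical points of the pure $p$-spin model, and of Montanari, Zhong and Zhou [10], for zero-energy configurations of the perceptron.

We prove three results.

*(i)* At every negative margin, all minima of positive energy have a Marchenko–Pastur spectrum, and at low pressure they satisfy $\delta=O(1/\log(1/p))$.

*(ii)* At large negative margin and the densities of Eq. (3) below, low-pressure minima fill essentially the whole interval between the square-root bound and the logarithmic one. We identify the constant in the latter, up to an arbitrarily small error.

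*(iii)* In the same regime, any fixed contact number and positive prestress that strictly satisfy the stability inequality of [1] occur when the margin is negative enough.

Result *(i)* is a first moment and concentration argument. The main work is the construction behind *(ii)* and *(iii)*. It uses three known devices: a weighted second moment [11, 10], conditioning on an iteration [12, 13], and amplification of a small probability by concentration [14].

## The model –

Let $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors in $\mathbb R^N$, with $M=\alpha N$ and $\alpha>1$. For $x$ on the unit sphere, the gaps are $h_\mu=\xi^\mu\cdot x-\sigma$ and the energy is $H=\frac12\sum_\mu h_\mu^2\,\mathbf 1(h_\mu<0)$.

Put $s=-\sigma>0$, and let $G$ be the matrix with rows $-\xi^\mu$. The forces are $r=(Gx-s)_+$, so that $H=|r|^2/2$. The contacts are $S=\{\mu:r_\mu>0\}$. The **contact number**, its **excess**, the **pressure** and the **prestress** are
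$$c=\frac{|S|}N,\qquad \delta=c-1,\qquad p=\frac{|r|_1}N,\qquad \zeta=\frac{r\cdot Gx}N=sp+\frac{|r|^2}N .$$
In the notation of [1], $c=[1]$ and $p=-[h]$. The spherical gradient and Hessian of $H/N$ are
$$g(x)=G^{\mathsf T}r/N-\zeta x,\qquad \mathcal M=G_S^{\mathsf T}G_S/N-\zeta\quad\text{on }x^\perp ,$$
where $G_S$ consists of the rows in $S$.

A **minimum** always means a local minimum with $H>0$. We write "w.h.p." for a probability tending to one as $N\to\infty$ with all other parameters fixed. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

## Vibrational spectrum –

For $c\ge1$, let $\mathrm{MP}_c$ be the law with density $\sqrt{(\lambda-a_-)(a_+-\lambda)}/(2\pi\lambda)$ on $[a_-,a_+]$, where $a_\pm=(\sqrt c\pm1)^2$. The spectrum predicted in [1] is $\mathrm{MP}_c$ shifted by $-\zeta$. Its lower edge is
$$\lambda_-=(\sqrt c-1)^2-\zeta .\tag{1}$$
Define
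$$\Sigma_J=\alpha\log\alpha-(\alpha-1)\log(\alpha-1)+(\alpha-1)\log\Phi(s)-\frac{s^2}2-\log2 .\tag{2}$$

**Theorem 1.** *Fix $\alpha>1$, $s>0$ and $\varepsilon>0$. There is $p_0\in(0,1)$ such that w.h.p. every minimum has the following properties.*

*(a) It has $c\ge1$ and $\lambda_-\ge-\varepsilon$. Its spectrum is within Lévy distance $\varepsilon$ of $\mathrm{MP}_c$ shifted by $-\zeta$.*

*(b) If $p\le p_0$, then $\delta\log(1/p)\le\max(\Sigma_J,0)+\varepsilon$.*

For the converse, write $L=\log s$, $Q=\Phi(-s)$ and $A=\alpha Q$. We consider the densities
$$1\le A\le(1-\varepsilon)L .\tag{3}$$
As $s\to\infty$, the satisfiability threshold is at $A=(1+o(1))L$ [10]. Thus (3) extends to any fixed fraction of the jamming density smaller than one. Uniformly in this range,
$$\Sigma_J=L-A+\log A+1+\tfrac12\log\tfrac\pi2+o_s(1),\tag{4}$$
where $o_s(1)$ vanishes as $s\to\infty$. In particular, $\Sigma_J\ge\varepsilon L$ for large $s$.

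A **force law** is a bounded, compactly supported probability density $\psi$ on $[0,\infty)$ with second moment one. Let $m_\psi$ be its mean. Its relative entropy with respect to the half-normal law is
$$\mathrm{KL}(\psi)=\int\psi\log\psi+\tfrac12\log\tfrac{\pi e}2 .$$

A **type** is a triple $(c,\tau,\psi)$ with $c>1$ and $\tau>0$. It describes $cN$ contacts whose forces, divided by $\tau$, have law $\psi$. Its pressure and prestress are $p=c\tau m_\psi$ and $\zeta=sp+c\tau^2$. It is **stable** if $\lambda_->0$.

A stable type **occurs with complexity at least $\Sigma$** if, for every $\varepsilon'>0$, w.h.p. there are at least $e^{N\Sigma}$ minima such that:

- their values of $c$, $p$ and $\zeta$ are within $\varepsilon'$ of those of the type;
- the empirical law of $(r_\mu/\tau)_{\mu\in S}$ is within Lévy distance $\varepsilon'$ of $\psi$;
- the smallest eigenvalue of $\mathcal M$ is within $\varepsilon'$ of $\lambda_-$.

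The last condition excludes isolated modes inside the gap.

**Theorem 2.** *Fix a force law $\psi$ and $\varepsilon\in(0,1)$. For all sufficiently large $s$ and every $\alpha$ satisfying (3), there is $p_0>0$ with the following property. Every stable type $(c,\tau,\psi)$ with $p\le p_0$ occurs with complexity at least*
$$\Sigma_J-\mathrm{KL}(\psi)-\delta\log(1/p)-\varepsilon,$$
*provided that this number is positive.*

Truncating and rescaling the half-normal law makes $\mathrm{KL}(\psi)$ arbitrarily small. Hence, for large $s$ and small $p$, there are minima with $\delta\log(1/p)\ge\Sigma_J-\varepsilon$ and none with $\delta\log(1/p)>\Sigma_J+\varepsilon$.

**Theorem 3.** *Fix $c>1$, $0<\zeta<(\sqrt c-1)^2$, a force law $\psi$ and $\varepsilon\in(0,1)$. For all sufficiently large $s$ and every $\alpha$ satisfying (3), the type with these values of $c$, $\zeta$ and $\psi$ occurs with positive complexity.*

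## Analysis of the minima: the upper bound –

We prove Theorem 1. For a nonempty set $S$, put $H_S=\frac12|G_Sx-s\mathbf 1|^2$. Where $H_S>0$, its spherical gradient is a submersion as a function of $G_S$, as one sees by adding $(G_Sx-s\mathbf 1)w^{\mathsf T}$ with $w\perp x$. By Sard's theorem, the critical points with $H_S>0$ are almost surely nondegenerate, hence countable. They depend only on $G_S$, so almost surely no gap outside $S$ vanishes at any of them. Therefore $H=H_S$ near every minimum with contact set $S$.

At a minimum, $\mathcal M\ge0$ and $\zeta>0$, so $G_S$ is injective on $x^\perp$. Since $g=0$, the image $G_Sx^\perp$ is orthogonal to $r\neq0$. Hence $|S|\ge N$.

*Proof of (a).* We use a union bound familiar from spin glasses [15]. Fix $S$ with $|S|\ge N$. The average of a 1-Lipschitz function over the singular values of $G_S/\sqrt N$ is a $1/N$-Lipschitz function of $G$. It deviates from its mean by $a$ with probability at most $2e^{-a^2N^2/2}$, and there are only $2^M$ sets $S$. So the Marchenko–Pastur theorem holds for all of them simultaneously. By interlacing, it also holds after restriction to any hyperplane.

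The mass of $\mathrm{MP}_c$ within $\varepsilon/2$ of its lower edge is bounded below uniformly for $c\in[1,\alpha]$. Thus $\mathcal M\ge0$ implies $\lambda_-\ge-\varepsilon$. ∎

*Proof of (b).* Let $\mathcal N(m,p)$ count the minima with $m=(1+\delta)N$ contacts and pressure at most $p\le1$. We apply the Kac–Rice formula to each $H_S$. Only its upper bound is needed, which follows from nondegeneracy and Fatou's lemma.

Fix $x$ and $r$, and let $Y$ be the restriction of $G_S$ to $x^\perp$. The gradient $Y^{\mathsf T}r$ has density $(2\pi|r|^2)^{-(N-1)/2}$ at zero. At a minimum, $\det(N\mathcal M)\le\det Y^{\mathsf T}Y$. Given $Y^{\mathsf T}r=0$, the matrix $Y^{\mathsf T}Y$ is Wishart with $m-1$ degrees of freedom, and its mean determinant is $(m-1)!/(m-N)!$. Using $\varphi(s+r_\mu)\le\varphi(s)$, we obtain
$$\mathbb E\,\mathcal N\le\binom Mm\Phi(s)^{M-m}\varphi(s)^m\,|\mathbb S^{N-1}|\,\frac{(m-1)!}{(m-N)!}\int_{r\in\mathbb R_+^m,\ |r|_1\le Np}\frac{dr}{(2\pi|r|^2)^{(N-1)/2}} .$$

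Let $e$ be uniform on $\mathbb S^{m-1}$ and put $k=m-N+1$. In polar coordinates,
$$\int|r|^{1-N}dr=2^{-m}|\mathbb S^{m-1}|\,k^{-1}\,\mathbb E\big(Np/|e|_1\big)^k\le2^{-m}|\mathbb S^{m-1}|\,(C\sqrt N\,p)^k .$$
Indeed, $\mathbb E|e|_1^{-m}$ is the ratio of the volumes of the unit $\ell^1$ and $\ell^2$ balls. This is at most $(C/\sqrt m)^m$, and Hölder's inequality applies because $k\le m$. Stirling's formula now gives
$$\mathbb E\,\mathcal N(m,p)\le\exp\big\{N\,[\Sigma_J+b(\delta)-\delta\log(1/p)]+O(\log N)\big\},\tag{5}$$
where $b$ is continuous on $[0,\alpha-1]$, independent of $p$, and $b(0)=0$.

Choose $\delta_0>0$ with $b\le\varepsilon/2$ on $[0,\delta_0]$. For $0<\delta\le\delta_0$, apply (5) at the pressure given by $\delta\log(1/p)=\max(\Sigma_J,0)+\varepsilon$. For $\delta>\delta_0$, apply it at a sufficiently small $p_0$. Both bounds are exponentially small, and we sum over $m$. ∎

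Eq. (5) shows that each contact beyond the isostatic number costs a factor $p$ in the mean count. For $\psi$ close to half-normal, it also shows that the complexity in Theorem 2 is essentially optimal.

## Analysis of the minima: the construction –

Put $t=s\tau$ and
$$\Theta(c)=\int\log\big(\lambda-(\sqrt c-1)^2\big)\,d\mathrm{MP}_c(\lambda).$$
The density of $\mathrm{MP}_c$ is at most $C(\lambda-a_-)^{-1/2}$ for bounded $c$. Hence $\Theta$ is continuous on $[1,\infty)$, and $\Theta(1)=-1$. For a given type define
$$\Sigma=L-A+c\log A-\delta\log\tfrac1t+\tfrac12+c-(c+\tfrac12)\log c-c\!\int\!\psi\log\psi-ctm_\psi+\Theta(c).\tag{6}$$

**Proposition.** *Fix $K\ge2$ and $\varepsilon\in(0,1)$. For $s\ge s_0(K,\varepsilon)$ and $\alpha$ satisfying (3), there is $t_0=t_0(K,\varepsilon,s,\alpha)>0$ with the following property. Consider a stable type with $c,t,\psi\le K$, with $\psi$ supported in $[0,K]$, and with $\Sigma\ge\varepsilon/2$. If $\delta\log(1/t)\le\varepsilon L/2$ or $t\le t_0$, the type occurs with complexity at least $\Sigma-\varepsilon/4$.*

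This implies both existence theorems. In Theorem 2, $\delta$ and $t$ tend to zero with $p_0$. By (4) and (6), for large $s$ and then small $p_0$, the number $\Sigma$ is within $\varepsilon/4$ of $\Sigma_J-\mathrm{KL}(\psi)-\delta\log(1/p)$. In Theorem 3, $t\to\zeta/(cm_\psi)$ as $s\to\infty$. The first alternative therefore holds, and $\Sigma\ge\varepsilon L-O(1)$.

We call the first alternative **case I**. In the remaining **case II**, we have $1\le\delta\log(1/t)\le CL$ and $t\le t_0$. Thus $\tau\le e^{-1/\delta}$, and $\delta$ can be made as small as we wish at fixed $s$ and $\alpha$.

From now on, constants $C$ depend only on $K$. We introduce a tolerance $\eta>0$. The symbol $o(1)$ denotes a quantity that vanishes when $N\to\infty$ and then $\eta\to0$, with $s$, $\alpha$ and the type fixed.

### Removing the mean force

Since forces are positive, the force vectors at two orthogonal points are positively correlated. This would spoil the second moment. We first find an almost constant force vector that is almost in equilibrium.

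Put $\beta=1-K^{-1/2}$ and fix $\beta<\beta_2<\beta_1<1$. Choose $R$ with $\int\min(y^2,R^2)\varphi(y)\,dy>\beta_1$. For large $\alpha$, w.h.p.
$$|Gw|\le2\sqrt M,\qquad\sum_\mu\min\big((Gw)_\mu^2,R^2\big)\ge\beta_1M\qquad\text{for all unit }w.\tag{7}$$
The first bound is standard. For the second, Hoeffding's inequality gives a slightly stronger bound at fixed $w$, with failure probability $e^{-M/C}$. The square root of the sum is $\|G\|$-Lipschitz in $w$, so a net of size $C^N$ suffices. Note that (7) implies $|Gw|_1\ge M|w|/C$.

Let $P_V$ denote the orthogonal projection on a subspace $V$, and put $P_V^\perp=1-P_V$.

**Lemma 1.** *For $\alpha\ge\alpha_0(K)$, one can reveal $G^{\mathsf T}$ on a subspace $U\subset\mathbb R^M$ and $G$ on a subspace $V\subset\mathbb R^N$, both of dimension at most $k=k(\eta,\alpha)$, so that w.h.p. $U$ contains a vector $\pi$ with*
$$\sum_\mu\pi_\mu=M,\qquad\max_\mu|\pi_\mu-1|\le C/\sqrt\alpha,\qquad|G^{\mathsf T}\pi|\le\eta N .$$
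*Given the revealed data, $G$ can be written as*
$$G=GP_V+P_U^\perp W,\tag{8}$$
*where $W$ is a standard Gaussian map from $V^\perp$ to $\mathbb R^M$, extended by zero on $V$.*

*Proof.* Start from $\pi^0=\mathbf 1$. At step $j$, reveal $a_j=G^{\mathsf T}\pi^j$, and then reveal $G$ on $V_j=\mathrm{span}(a_0,\dots,a_j)$. Put $U_j=\mathrm{span}(\pi^0,\dots,\pi^j)$. Each query depends only on earlier answers, and $G^{\mathsf T}U_j\subset V_j$. Gaussian conditioning therefore gives (8) at every step.

By the Hahn–Banach theorem there is a vector $\Delta_j$, which we choose as a function of the revealed data, such that
$$P_{V_j}G^{\mathsf T}\Delta_j=a_j,\qquad|\Delta_j|_\infty=\max_{0\ne w\in V_j}\frac{a_j\cdot w}{|Gw|_1}.$$
On the event (7), this maximum is at most $C|a_j|/M$.

Set $\pi^{j+1}=\pi^j-\Delta_j$. Then $a_{j+1}=-P_{V_j}^\perp G^{\mathsf T}\Delta_j$, and (8) gives w.h.p.
$$|a_{j+1}|\le2\sqrt N\,|\Delta_j|\le C|a_j|/\sqrt\alpha .$$
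Since $|a_0|\le2\sqrt{NM}$ w.h.p., the $a_j$ decay geometrically and $\sum_j|\Delta_j|_\infty\le C/\sqrt\alpha$. Stop after sufficiently many steps and normalize. ∎

We now condition on revealed data for which $\pi$ exists and (7) holds on $V$. All estimates below are uniform in these data.

### The tilted measure

Put $c_\mu=c\pi_\mu/\alpha$ and define
$$f_\mu(y)=\mathbf 1(y\le s)+e_\mu(y)+f_\mu^+(y),\qquad f_\mu^+(y)=\frac{c_\mu\,\psi((y-s)/\tau)}{\tau\varphi(y)} .$$
Here $e_\mu$ is affine on $[-1,1]$ and zero elsewhere. It is determined by $\int f_\mu\varphi=1$ and $\int yf_\mu\varphi=0$. From $sQ\le\varphi(s)\le2sQ$ and $t\le K$ we get
$$\int e_\mu\varphi=Q-c_\mu,\qquad|e_\mu|\le CAs/\alpha,\qquad f_\mu^+\le C/t .\tag{9}$$
Thus $F(y)=\prod_\mu f_\mu(y_\mu)$ is the density, with respect to Gaussian measure, of a product probability measure $\nu$.

For $y\in\mathbb R^M$, put
$$z=(y-s)_+/\tau,\qquad\bar z_\mu=c_\mu m_\psi,\qquad u=z-\bar z,\qquad S=\{\mu:y_\mu>s\}.$$
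Then $\bar z\in U$. Under $\nu$, both $y$ and $u$ are centered, $\mathbb E_\nu|S|=cN$, and $\tau\,\mathbb E_\nu(u\cdot y)=N\zeta$.

Write $\mathbb E_\nu|u|^2=Nv$ and $\mathbb E_\nu\log F=NI$. Then $v=c+o_s(1)$, and
$$I=A-c+c\Big[\log\frac c{At}+\int\psi\log\psi+tm_\psi\Big]+o_s(1).$$
Here the region $y\le s$ contributes $Q-c_\mu+O(A^2s^2/\alpha^2)$ for each $\mu$. The contacts give the bracket, because $\alpha\tau\varphi(s)=At(1+o_s(1))$. Comparison with (6) shows that, for large $s$,
$$\Sigma_*:=\tfrac12-\tfrac12\log(v\tau^2)-I+\Theta(c)\ \ge\ \Sigma-\varepsilon/8>0 .\tag{10}$$

### Good points

Let $\mathbb S$ be the unit sphere of $V^\perp$. For $x\in\mathbb S$, set $y=Wx$ and $E_x=V^\perp\cap x^\perp$. The function $(\frac12\tau^2|z|^2-\tau\bar z\cdot y)/N$ has spherical gradient and Hessian
$$\tilde g=\tau W^{\mathsf T}u/N-\tilde\zeta x,\qquad\tilde{\mathcal M}=W_S^{\mathsf T}W_S/N-\tilde\zeta\ \text{ on }E_x,\qquad\tilde\zeta=\tau\,u\cdot y/N .$$

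Call $y$ **typical** if the following hold:

- all $z_\mu\le K$, and no $y_\mu$ equals $s$;
- $|y|^2$, $|u|^2$, $u\cdot y$, $\log F$ and the number of coordinates in every interval are within $N^{2/3}$ of their $\nu$-means;
- $|P_Uy|,|P_Uu|\le N^{1/4}$ and $|P_VG^{\mathsf T}u|\le N^{3/4}$;
- $\sum_{\mu\in S}\min((Gw)_\mu^2,R^2)\ge\beta_2cN$ for all unit $w\in V$.

These hold w.h.p. under $\nu$, by the inequalities of Chebyshev and Hoeffding. For the intervals use a grid of polynomial size. For the last condition use (7) and a finite net of the unit sphere of $V$.

Call $x$ **good** if:

**(G1)** $y$ is typical and $|\tilde g|\le\eta\tau$.

**(G2)** For each $T\subset S$, writing $|S\setminus T|=jN$, both $G_T$ on $x^\perp$ and $W_T$ on $E_x$ have smallest singular value at least
$$(\sqrt c-1-C_0j^{1/3}-C_0\eta)\sqrt N .$$

**(G3)** $\|W\|\le3\sqrt M$ and $\det\tilde{\mathcal M}\ge e^{N\Theta(c)}$.

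Here $C_0=C_0(K)$ is sufficiently large. With $dx$ the uniform probability on $\mathbb S$, define
$$Z=\int_{\mathbb S}F(Wx)\,\mathbf 1(x\text{ good})\,dx,\qquad\Pi=(e\eta^2/v)^{N/2}.$$

**Lemma 2.** $\mathbb EZ=e^{o(N)}\Pi$.

*Proof.* Weighting by $F$ gives $y$ the law $\nu$ and leaves $W$ standard Gaussian on $E_x$. For typical $y$, the event $|\tilde g|\le\eta\tau$ says that a chi-square variable with $\dim E_x$ degrees of freedom is at most $\eta^2N^2/|u|^2$. This has probability $e^{o(N)}\Pi$. It remains to show that (G2) and (G3) hold w.h.p. given $y$ and $\tilde g$ satisfying (G1).

Under this conditioning, $W$ on $E_x$ equals $P_u^\perp\Gamma$ plus a rank-one term of norm at most $2\eta\sqrt N$, where $\Gamma$ is standard Gaussian. Write a unit vector $w\perp x$ as $w_0+w_1$, with $w_0\in V$ and $w_1\in E_x$, and put $a=|w_1|$. Up to the small term,
$$Gw=Gw_0+P\Gamma w_1,\qquad P=P_U^\perp P_u^\perp .$$

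We use Gordon's inequality [16] in the following form. Let $w$ and $e$ range over compact sets, let $\mathbf a(e)$, $\mathbf b(w)$ and $\Psi(w,e)$ be continuous, and let $\gamma,\gamma'$ be independent standard Gaussian vectors. Then
$$\mathbb P\Big(\min_w\max_e\,[\mathbf a\cdot\Gamma\mathbf b+\Psi]<l\Big)\le2\,\mathbb P\Big(\min_w\max_e\,[\,|\mathbf b|\,\gamma\cdot\mathbf a+|\mathbf a|\,\gamma'\cdot\mathbf b+\Psi]<l\Big).$$
Take $e$ to be a unit vector supported on $T$, with $\mathbf a=P^{\mathsf T}e$, $\mathbf b=w_1$ and $\Psi=e\cdot Gw_0$. The maximum on the right is at least
$$|(aP\gamma+Gw_0)_T|-a|\gamma'| .\tag{11}$$

We may assume that $j$ is below a small constant, since otherwise (G2) is trivial for large $C_0$. Typicality then gives $|(Gw_0)_T|^2\ge\beta cN(1-a^2)$.

Let $\chi\ge\eta$. The matrix $1-P$ has rank at most $k+1$, and the space $G_TV$ has dimension at most $k$. So, outside an event of probability $4e^{-\chi^2N/2}$:

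- $(1-P)\gamma$ and the projection of $\gamma_T$ on $G_TV$ have norms at most $C\chi\sqrt N$;
- the rest of $\gamma_T$ has norm at least $(\sqrt c-Cj-C\chi)\sqrt N$;
- $|\gamma'|\le(1+\chi)\sqrt N$.

Then (11), divided by $\sqrt N$, is at least
$$\sqrt{c\,(a^2+\beta(1-a^2))}-a-C(j+\chi)\ \ge\ \sqrt c-1-C(j+\chi).$$
The inequality holds because the left side is convex in $a$, with derivative $\sqrt{c/K}-1\le0$ at $a=1$.

There are at most $e^{Cj^{2/3}N}$ sets $T$ for each $j$. Taking $\chi=C'j^{1/3}+\eta$ with $C'$ large proves (G2) for $G$. The proof for $W$ is the same, with $w_0=0$ and $P=P_u^\perp$.

The norm bound in (G3) follows from $|y|\le(1+o_s(1))\sqrt M$ and $\|\Gamma\|\le\sqrt M+2\sqrt N$. Finally, $W_S$ on $E_x$ is a finite-rank perturbation of $\Gamma_S$. So the spectrum of $\tilde{\mathcal M}$ tends to $\mathrm{MP}_c$ shifted by $-\zeta$. By (G2), it lies above $\lambda_-/2$ for small $\eta$. Hence the lower limit of $N^{-1}\log\det\tilde{\mathcal M}$ is at least $\int\log(\lambda-\zeta)\,d\mathrm{MP}_c>\Theta(c)$. ∎

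## The second moment: short distances –

A displacement of order $\tau$ already opens many contacts. The next lemma controls the restoring force well beyond this scale.

**Lemma 3.** *Let $X$ be a matrix with $\|X\|\le B\sqrt N$. Let $x\neq x'$ be unit vectors at distance $d$, and put $r=(Xx-s)_+$ and $r'=(Xx'-s)_+$. Suppose that $r_\mu\ge b$ on a set $S_0$. Suppose also that $X_T$ has smallest singular value at least $l\sqrt N$ on $x^\perp$ whenever $T\subset S_0$ and $|S_0\setminus T|\le\kappa N$. Then*
$$(r'-r)\cdot X(x'-x)\ \ge\ Nd^2\min\Big(1,\frac{b\sqrt\kappa}{Bd}\Big)(l-Bd)_+^2 .$$

*Proof.* Let $a=X(x'-x)$. Every term $(r_\mu'-r_\mu)a_\mu$ is nonnegative, and on $S_0$ it is at least $\min(a_\mu^2,b|a_\mu|)$. At most $\kappa N$ indices have $|a_\mu|>Bd/\sqrt\kappa$. Remove them from $S_0$ to obtain $T$. The sum is then at least $\min(1,b\sqrt\kappa/(Bd))\,|a_T|^2$. The component of $x'-x$ along $x$ has length $d^2/2$, and $l\le B$. Hence $|a_T|\ge\sqrt N\,d\,(l-Bd)$. ∎

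For two points of $\mathbb S$, with $r=\tau z$,
$$(\tilde g'-\tilde g)\cdot(x'-x)=\frac1N(r'-r)\cdot W(x'-x)-\frac{\tilde\zeta+\tilde\zeta'}2\,d^2 .\tag{12}$$
Suppose that both points are good, so that $\tilde\zeta,\tilde\zeta'=\zeta+o(1)$. Take $B=5\sqrt\alpha$ and $b=\kappa\tau/(2K^2)$. By typicality, at most $\kappa N$ contacts carry a force below $b$. Lemma 3 therefore applies to $W$ with
$$l=\sqrt c-1-C_0(2\kappa)^{1/3}-C_0\eta .$$

For small $\kappa$ and $\eta$, we have $l^2>\zeta+\lambda_-/2$. So there is $d_0>0$, independent of $\eta$, such that **(12) is positive for any two distinct good points within distance $2d_0$.**

In case II we can take $d_0=\delta^9$. Indeed, $\kappa=\delta^4$ gives $l\ge\delta/3$ for small $\eta$. For $d\le2\delta^9$, the coefficient of $Nd^2$ in Lemma 3 is then at least
$$\frac{\delta^2}{16}\min\Big(1,\frac\tau{4K^2B\delta^3}\Big)=\frac\tau{64K^2B\delta}>2\zeta .$$
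Here we used $\tau\le e^{-1/\delta}$, $\zeta\le Cs\tau$, and the smallness of $\delta$.

**Lemma 4.** *Any cap of radius $d_0$ contributes at most $e^{-N\Sigma_*+o(N)}\,\Pi$ to $Z$.*

*Proof.* Consider the map $(x,a)\mapsto\tilde g(x)+ax$, for good $x$ in the cap and $0\le a\le\eta\tau/N$. If two pairs with $x\ne x'$ had the same image, the left side of (12) would equal $-(a+a')d^2/2\le0$. So the map is injective.

Its Jacobian is $\det(\tilde{\mathcal M}+a)\ge e^{N\Theta(c)}$, and its image lies in the ball of radius $\eta\tau(1+1/N)$ in $V^\perp$. By the area formula, the good points of the cap have normalized measure at most $(\eta\tau)^Ne^{-N\Theta(c)+o(N)}$. Multiply by $F\le e^{NI+o(N)}$ and use (10). ∎

## The second moment: larger distances –

**Lemma 5.** $\mathbb EZ^2\le e^{o(N)}\Pi^2$.

*Proof.* Lemmas 2 and 4 handle pairs within distance $d_0$. For the other pairs, put $q=x\cdot x'$ and $d_q=\sqrt{1-q^2}$. The pairs $(y_\mu,y_\mu')$ are independent, and each consists of standard Gaussians with correlation $q$. We denote their expectation by $\mathbb E_q$.

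Condition on typical $y$ and $y'$, and put $\rho=u\cdot u'/(|u||u'|)$. The projections of $W^{\mathsf T}u$ and $W^{\mathsf T}u'$ orthogonal to $x$ and $x'$ are Gaussian vectors with correlation $\rho$. Condition (G1) requires both to have norm at most $\eta N$. We can either bound their joint density by its maximum or keep only one of the two conditions. The conditional probability is therefore at most
$$e^{o(N)}\Pi^2\Lambda^{N/2},\qquad\Lambda=\min\Big(\frac1{1-\rho^2},\frac v{e\eta^2}\Big).$$
Define
$$J(q)=\mathbb E_q\big[F(y)F(y')\,\Lambda^{N/2}\,\mathbf 1(y,y'\text{ typical})\big].$$
With $n=\dim V^\perp$, the density of $q$ is at most $\sqrt N\,d_q^{\,n-3}$. It suffices to prove, uniformly in the remaining $q$, that
$$d_q^{\,n-3}J(q)\le e^{o(N)} .\tag{13}$$

*Step 1: common contacts.* Call $q$ **far** if $q<0$ or $d_q\ge L/s$, and **near** otherwise. Put $\varpi=e^{-L^2/32}$.

Consider one coordinate, with $y\ge s$ and $y'\in[s,s+K\tau]$. For far $q\ge0$,
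$$y-qy'\ge(1-q)s-K^2/s\ge sd_q^2/4 ,$$
and for $q<0$ we have $y-qy'\ge s$. Given $y'$, the variable $y$ is Gaussian with mean $qy'$ and variance $d_q^2$. So, for far $q$, its mass on $[s,\infty)$ is at most $\varpi$, and its density there is at most $s\varpi$. For far $q$ we also have
$$\mathbb P_q(y>s,\ y'>s)\le\mathbb P_q(y+y'>2s)\le Q\,e^{-s^2(1-q)/(2+2q)}\le Q\varpi .$$

For $\lambda\ge1$, let $\Xi_\lambda$ be the supremum of $\mathbb E_q[f_\mu^+(y)e^{-\lambda(z-z')^2}\mid y']$ over $\mu$ and such $y'$. Using (9) and $dy=\tau\,dz$, we obtain
$$\Xi_\lambda\le\frac C{\max(t,\,sd_q\sqrt\lambda)}\ \text{ for all }q,\qquad\Xi_\lambda\le\frac{C\varpi}{\sqrt\lambda}\ \text{ for far }q.\tag{14}$$

*Step 2: a product bound.* For typical vectors, $u\cdot u'=z\cdot z'+O(N/\alpha)$, so $\rho\ge-1/2$. Hence
$$|z-z'|^2=(|u|-|u'|)^2+2(1-\rho)|u||u'|\le CN(1-\rho^2)+CN^{1/3}.$$
Choosing a power of two between $\Lambda/2$ and $\Lambda$ gives
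$$\Lambda^{N/2}\le C^N\sum_\lambda\lambda^{N/2}e^{-\lambda|z-z'|^2},$$
where $\lambda$ runs over the finitely many powers of two in $[1,C/\eta^2]$.

For any $a>0$ and $b\ge1$, one coordinate satisfies
$$\mathbb E_q\big[f_\mu(y)f_\mu(y')\,e^{-\lambda(z-z')^2}a^{\mathbf 1(z'>0)}b^{\mathbf 1(zz'>0)}\big]\le1+\frac{A+C+Ca(\lambda^{-1/2}+b\,\Xi_\lambda)}\alpha .$$
The four possibilities contribute as follows.

- If neither point has a contact, bound $f_\mu(y')$ by $1+e_\mu(y')$. By (9), this gives at most $1+Q+C(As/\alpha)^2$.
- A contact only at $y$ gives at most $2c_\mu$.
- A contact only at $y'$ gives at most $2c_\mu a\int\psi(z')e^{-\lambda z'^2}dz'\le Cc_\mu a\lambda^{-1/2}$.
- A common contact gives at most $c_\mu ab\,\Xi_\lambda$.

A typical $y'$ has $cN+o(N)$ contacts. Therefore the part of $J(q)$ with at least $jN$ common contacts is at most
$$e^{o(N)}\sum_\lambda\Big(\sqrt\lambda\;a^{-c}\,b^{-j}\exp\big[A+C+Ca(\lambda^{-1/2}+b\,\Xi_\lambda)\big]\Big)^N,\tag{15}$$
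where $a$ and $b$ may depend on $\lambda$.

*Step 3: near pairs.* In (15), take $j=0$, $b=1$ and $a=\max(t,sd_q\sqrt\lambda)/L$. Both $a\lambda^{-1/2}$ and $a\,\Xi_\lambda$ are at most $C$. Since $d_q\sqrt\lambda\le aL/s$, we get
$$\frac1N\log\big(d_q^NJ(q)\big)\le A-L+C\log L+\delta\log\frac1{\max(t,sd_q)}+o(1).$$
In case I the term containing $\delta$ is at most $\varepsilon L/2$. In case II we have $sd_q\ge\delta^9$, so this term is at most $C$. Since $A-L\le-\varepsilon L$, the right side is negative for large $s$. As $d_q\ge d_0/2$, this proves (13) for near pairs.

*Step 4: far pairs with $\rho>1/2$.* Here $z\cdot z'\ge N/4$, so there are at least $N/(4K^2)$ common contacts. Take $a=\sqrt\lambda$ and $b=1/\varpi$ in (15). By (14), this part of $J$ is at most
$$\exp\big\{N\,[A+C-L^2/(128K^2)+o(1)]\big\}\le1 .$$

*Step 5: far pairs with $|\rho|\le1/2$.* Now
$$\Lambda^{N/2}\le e^{N\rho^2}\le e^{o(N)}\sum_b\exp\big(b\,u\cdot u'/v-Nb^2/4\big),\tag{16}$$
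where $b$ runs over a grid of mesh $1/N$ in $[-1,1]$.

For one coordinate, put $\phi_2=f_\mu-1$, $\phi_1=f_\mu u$ and $\phi_0=f_\mu u^2$. Each is bounded in modulus by $C(As/\alpha+\mathbf 1(y>s)+f_\mu^+)$. Step 1 therefore gives, for all far $q$,
$$\mathbb E_q|\phi_i(y)\phi_i(y')|\le\iota/\alpha,\qquad\iota=C(A^2s^2/\alpha+A\varpi)=o_s(1).$$

By construction, $\phi_i$ is orthogonal to the polynomials of degree less than $i$. In terms of Hermite coefficients,
$$\mathbb E_q[\phi_i(y)\phi_i(y')]=\sum_{m\ge i}\hat\phi_i(m)^2q^m .$$
This has modulus at most $(2|q|)^i\iota/\alpha$. For $|q|\le1/2$, compare the series with its value at the far point $1/2$. For $|q|>1/2$, use the previous bound.

On the support of $f_\mu$ we have $|u|\le K$. A second-order Taylor bound then yields
$$\mathbb E_q\big[f_\mu(y)f_\mu(y')e^{b\,uu'/v}\big]\le1+\frac{C\iota\,(q^2+b^2)}\alpha\le\exp\frac{q^2+b^2}{4\alpha}.$$
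Multiply over the $M$ coordinates and use (16). This part of $J$ is at most $e^{Nq^2/4+o(N)}$. Since $d_q^{\,n-3}\le e^{-(n-3)q^2/2}$, the bound (13) follows. ∎

## From good points to minima –

We finish the proof of the Proposition. By Lemmas 2 and 5 and the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-o(N)}$. On this event, Lemma 4 shows that a maximal $d_0$-separated family of good points has at least $e^{N\Sigma_*-o(N)}$ elements.

By Gaussian isoperimetry, $W$ is w.h.p. within Frobenius distance $o(\sqrt N)$ of a matrix $W'$ that has such a family. Define $G'$ from $W'$ by (8). Then $\|G-G'\|=o(\sqrt N)$.

Let $x$ belong to the family, with $y=W'x$ and the associated $z$, $u$ and $S$. Since $\bar z\in U$,
$$G'x=y-P_Uy,\qquad G'^{\mathsf T}z=P_VG^{\mathsf T}u+P_VG^{\mathsf T}\bar z+W'^{\mathsf T}u-W'^{\mathsf T}P_Uu .$$
By (G1), (G3) and Lemma 1,
$$|Gx-y|=o(\sqrt N),\qquad|\tau G^{\mathsf T}z-N\zeta x|=o(N).$$
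The true forces at $x$ differ from $\tau z$ by at most $|Gx-y|$ in norm. So the true gradient satisfies $|g(x)|=o(1)$, and the true prestress is $\zeta+o(1)$.

Apply Lemma 3 to $G$ with a small fixed $\kappa$. Take for $S_0$ the indices in $S$ whose true force is at least $\kappa\tau/(4K^2)$. This omits at most $2\kappa N$ indices of $S$. Condition (G2) for $G'$ then allows
$$l=\sqrt c-1-C_0(3\kappa)^{1/3}-o(1).$$
Identity (12) also holds for the true gradient, and the prestress is $2B^2$-Lipschitz in $x$. Hence there is $d_1>0$, independent of $\eta$, such that
$$(g(x')-g(x))\cdot(x'-x)\ge\tfrac14\lambda_-|x'-x|^2\qquad\text{for all unit }x'\text{ with }|x'-x|\le d_1 .$$

Consider the cap of radius $4|g(x)|/\lambda_-+\eta$ about $x$ in the full sphere. On its boundary $g(x')\cdot(x'-x)>0$, so $H$ decreases towards the center. The least value of $H$ on the cap is therefore attained at an interior point $x_*$. This is a local minimum with $|x_*-x|=o(1)$. For small $\eta$, distinct members of the family give distinct minima.

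Finally, $|Gx_*-y|=o(\sqrt N)$. The vector $y$ is typical and the marginals of $\nu$ have bounded densities. So the contact set $S_*$ of $x_*$ differs from $S$ in $o(N)$ indices. The contact number, pressure, prestress and force law of $x_*$ are those of the type, up to $o(1)$.

Condition (G2) with $T=S\cap S_*$ shows that the smallest eigenvalue at $x_*$ is at least $\lambda_--o(1)$, because the tangent spaces at $x$ and $x_*$ make an angle $o(1)$. Theorem 1(a) gives the matching upper bound. Taking $\eta$ small and using (10) proves the Proposition, and with it Theorems 2 and 3. ∎

## Characteristic frequencies and the boson peak –

As in [1], put $\omega_0^2=\lambda_-$, $\omega_*^2=\zeta$ and $\omega_{\max}^2=(\sqrt c+1)^2-\zeta$. By Theorem 1(a), the limiting density of states of any sequence of minima with converging parameters is
$$D(\omega)=\frac{\omega\sqrt{(\omega^2-\omega_0^2)(\omega_{\max}^2-\omega^2)}}{\pi(\omega^2+\omega_*^2)} .$$
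Since $\omega_0^2+\omega_*^2\le\delta^2/4$, Theorem 1(b) forces a plateau for $1/\log(1/p)\ll\omega\ll1$. This holds for all low-pressure minima, at every negative margin.

For large $s$ and the densities (3), Theorem 2 shows that the finer predictions do not extend to all minima. With $N\to\infty$ taken before $p\to0$:

*(a)* Every scaling $\delta=p^a$ with $0<a<1/2$ occurs.

*(b)* The largest gap is $\omega_0=(\Sigma_J+O(\varepsilon))/(2\log(1/p))$. For the minima that we construct at this value, $\omega_*$ is of order $\sqrt p$. Hence $\omega_0/\omega_*\to\infty$, and the regime $D(\omega)\sim\omega^2$ is absent.

*(c)* For any $\theta\ge0$, a force law behaving as $r^\theta$ at the origin occurs at arbitrarily low pressure, once $s$ is large enough for that law.

## Conclusions –

Two conclusions of [1] hold for every minimum of the negative-margin perceptron: the Marchenko–Pastur form of the spectrum, and isostaticity at vanishing pressure. The second needs no assumption of marginal stability, but its optimal rate is logarithmic. Theorem 3 shows that, for positive prestress, the stability inequality of [1] cannot be replaced by a stronger closed condition on $(c,\zeta)$ that is valid for all $\alpha$ and $\sigma<0$.

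Our construction concerns positive-energy minima below the satisfiability threshold, so it does not contradict the replica predictions for absolute minima. It also does not show that a quench or an efficient algorithm can reach these minima. We do not know whether the logarithmic rate is attained at small $|\sigma|$, nor the exact optimal constant at fixed $\sigma$.

## References

1. S. Franz, G. Parisi, P. Urbani, F. Zamponi, *Universal spectrum of normal modes in low-temperature glasses*, PNAS **112** (2015); arXiv:1506.01997.
2. C. S. O'Hern, L. E. Silbert, A. J. Liu, S. R. Nagel, Phys. Rev. E **68**, 011306 (2003).
3. M. Wyart, L. E. Silbert, S. R. Nagel, T. A. Witten, Phys. Rev. E **72**, 051306 (2005).
4. S. Franz, G. Parisi, M. Sevelev, P. Urbani, F. Zamponi, SciPost Phys. **2**, 019 (2017).
5. OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint (2026), github.com/openai/math.
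6. A. Maillard, G. Ben Arous, G. Biroli, *Landscape complexity for the empirical risk of generalized linear models*, Proc. MSML (2020).
7. K. Asgari, A. Montanari, B. Saeed, *Local minima of the empirical risk in high dimension: general theorems and convex examples*, arXiv:2502.01953.
8. J. Kent-Dobias, *Stationary point complexity via minimal supersymmetry breaking*, arXiv:2606.28298.
9. E. Subag, *The complexity of spherical p-spin models: a second moment approach*, Ann. Probab. **45** (2017).
10. A. Montanari, Y. Zhong, K. Zhou, *Tractability from overparametrization: the example of the negative perceptron*, arXiv:2110.15824.
11. D. Achlioptas, Y. Peres, *The threshold for random k-SAT is $2^k\log2-O(k)$*, J. Amer. Math. Soc. **17** (2004).
12. E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. **325** (2014).
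13. J. Ding, N. Sun, *Capacity lower bound for the Ising perceptron*, Proc. STOC (2019).
14. A. Frieze, *On the independence number of random graphs*, Discrete Math. **81** (1990).
15. E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Commun. Pure Appl. Math. **74** (2021).
16. Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math. **50** (1985).
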